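# Possibilistic Computation Tree Logics over Decision Processes: The Decidability Boundary for Satisfiability under All Schedulers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Possibilistic computation tree logic (PoCTL) is decidable over finitely-valued Kripke structures. Li has asked whether satisfiability of possibilistic temporal logics remains decidable for decision processes. We study the following form of the question: is there a countable normalized process, with actions recorded in its labels, that satisfies a given formula under every deterministic history-dependent scheduler? We classify this problem for every scale of possibility degrees and every finite set of rational thresholds, both containing $0$ and $1$. For PoCTL it is decidable if and only if no threshold is a limit of the scale from below. In particular, it is undecidable over $[0,1]$, already with two actions, finite branching and the qualitative bounds $>0$ and $\ge1$. For generalized PoCTL with threshold tests, and threshold sets closed under $\theta\mapsto1-\theta$, it is decidable if and only if no threshold is a limit of the scale from either side. Otherwise it is $\Sigma^1_1$-hard, and the objectives that can be attained in every process have no recursive axiomatization. For the language without step bounds, all decidable cases are in 2EXPTIME.

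## 1 Introduction

Possibilistic temporal logics describe systems whose transitions carry degrees of plausibility. The possibility of a path is the infimum of its degrees, and that of an event is the supremum over its paths. PoCTL [12] compares these possibilities with thresholds. Its generalization GPoCTL [14] has fuzzy labels and gives formulae values in $[0,1]$. Possibilistic decision processes [13] add actions, which are selected by a scheduler.

Li [11] proved that PoCTL satisfiability over finitely-valued structures is EXPTIME-complete, and gave a weakly complete axiomatization. He identified two obstacles to removing the restriction: a supremum may reach a threshold that no path attains, and a path may have a threshold as its infimum although all its degrees exceed it. His paper closes by asking whether satisfiability problems for the generalized logics are still decidable under decision processes. It does not fix a formulation.

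Asking for a process together with one good scheduler amounts to asking for a Kripke structure. We therefore ask for a process that satisfies the formula under *all* schedulers. The dual question is whether an objective can be attained, by a suitable scheduler, in *every* process.

Among related work, the closest two-valued problem is CTL synthesis in reactive environments, which is 2EXPTIME-complete [9]. Scheduler synthesis for probabilistic CTL is highly undecidable [6], and so is its satisfiability problem [7]. Those proofs add and multiply probabilities, and neither operation is available here. Degrees that converge to a threshold resemble the unbounded weights of asymptotic monadic logic [4]. The idea of encoding information by boundedness comes from that line of work and from the undecidability of MSO+U [5]. Those logics have nested set quantifiers and can test arbitrary sets for boundedness. We have a single scheduler quantifier, and in PoCTL a small degree hides every larger degree that follows it on a path.

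Our main result is a classification. Let $V$ be the scale of permitted degrees and $\Theta$ a finite set of rational thresholds, both containing $0$ and $1$. In the last column, $\Theta$ is also closed under $\theta\mapsto1-\theta$.

| Thresholds that are limits of $V$ | PoCTL (Theorem 1) | GPoCTL with tests (Theorem 2) |
|---|---|---|
| none | in 2EXPTIME | in 2EXPTIME |
| some from above, none from below | in 2EXPTIME | $\Sigma^1_1$-hard |
| some from below | undecidable | $\Sigma^1_1$-hard |

Thus Li's two obstacles have different effects on PoCTL. Unattained suprema make the problem undecidable, whereas limiting infima do not.

For undecidability we use degrees below a threshold as time stamps of messages. A single formula forces every model to deliver suitably stamped messages in order, which suffices to simulate lossy channels. Faulty channels and counters have a similar role for metric and freeze temporal logics [8, 16], where time stamps or data can be compared directly. PoCTL has no such comparison. For decidability we replace limiting infima by a fairness condition, in the manner of Rabin's coding of $F_\sigma$ sets [17].

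Section 2 defines the logics and the decision problems. Section 3 treats PoCTL. Section 4 treats GPoCTL and axiomatizability. Section 5 concludes.

## 2 Preliminaries

### 2.1 Possibilistic Kripke structures and formulae

A *possibilistic Kripke structure* (PKS) is a tuple $(S,s_0,P,L)$. Here $S$ is countable, $s_0\in S$, the labelling is $L:S\times AP\to[0,1]$, and $P:S\times S\to[0,1]$ satisfies the normal condition $\sup_tP(s,t)=1$ for all $s$.

An *edge* is a pair with $P(s,t)>0$, and $P(s,t)$ is its *degree*. The *weight* $\mathrm{wt}(\pi)$ of a finite or infinite path is the infimum of its degrees. A path without edges has weight $1$.

Throughout, $\Theta\subseteq[0,1]$ is a finite set of rationals containing $0$ and $1$.

**Definition 1 (Syntax).** The state and path formulae of $\mathrm{GPoCTL}_\Theta$ are
$$\Phi::=true\mid a\mid\neg\Phi\mid\Phi\wedge\Phi\mid Po(\varphi)\mid[\Phi]_{\sim\theta},\qquad
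\varphi::=\bigcirc\Phi\mid\Phi\sqcup\Phi\mid\square\Phi,$$
where $a\in AP$, $\theta\in\Theta$ and ${\sim}\in\{\ge,>\}$. A formula $[\Phi]_{\sim\theta}$ is a *test*. We write $Po_{\sim\theta}(\varphi)$ for $[Po(\varphi)]_{\sim\theta}$, and $\lozenge\Phi$ for $true\sqcup\Phi$.

**Definition 2 (Semantics).** The value $\|\Phi\|(s)$ is $1$ for $true$ and $L(s,a)$ for an atom $a$. Negation is $x\mapsto 1-x$ and conjunction is minimum. A test has value $1$ if $\|\Phi\|(s)\sim\theta$, and $0$ otherwise. For an infinite path $\pi=x_0x_1\cdots$,
$$\|\bigcirc\Phi\|(\pi)=\|\Phi\|(x_1),\qquad \|\square\Phi\|(\pi)=\inf_i\|\Phi\|(x_i),$$
$$\|\Phi\sqcup\Psi\|(\pi)=\sup_k\min\{\|\Phi\|(x_0),\dots,\|\Phi\|(x_{k-1}),\|\Psi\|(x_k)\}.$$
Finally, $\|Po(\varphi)\|(s)$ is the supremum of $\min\{\mathrm{wt}(\pi),\|\varphi\|(\pi)\}$ over the infinite paths $\pi$ from $s$. A state satisfies $\Phi$ if the value of $\Phi$ there is $1$. A PKS satisfies $\Phi$ if $s_0$ does.

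The test-free formulae are those of GPoCTL. The logic $\mathrm{PoCTL}_\Theta$ is the fragment in which $Po$ and tests occur only in the combination $Po_{\sim\theta}$, interpreted with labels in $\{0,1\}$. Interval bounds are Boolean combinations of these. We omit step-bounded until.

By the normal condition, every finite path has infinite continuations whose additional degrees are all arbitrarily close to $1$. Hence
$$\begin{aligned}
\|Po(\bigcirc\Phi)\|(s)&=\sup_t\min\{P(s,t),\|\Phi\|(t)\},\\
\|Po(\Phi\sqcup\Psi)\|(s)&=\sup_{s=x_0\cdots x_k}\min\{\mathrm{wt}(x_0\cdots x_k),\|\Phi\|(x_0),\dots,\|\Phi\|(x_{k-1}),\|\Psi\|(x_k)\}.
\end{aligned}\tag{1}$$
For two-valued formulae put
$$EX\,\Phi=Po_{>0}(\bigcirc\Phi),\qquad E(\Phi\sqcup\Psi)=Po_{>0}(\Phi\sqcup\Psi),\qquad AG\,\Phi=\neg E(true\sqcup\neg\Phi).$$
By (1), these have their CTL meaning on the graph of edges. They express, in particular, any Boolean condition relating each reachable state to each of its successors.

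### 2.2 Decision processes and satisfiability

A *scale* is any set $V\subseteq[0,1]$ containing $0$ and $1$. A structure is *$V$-valued* if $P$ and $L$ take values in $V$.

**Definition 3 (Decision process).** A *process* over a finite nonempty action set $Act\subseteq AP$ is a tuple $M=(S,s_0,P,L)$, with $S,s_0,L$ as above and $P:S\times Act\times S\to[0,1]$, such that:

1. $\sup_tP(s,\gamma,t)=1$ for every state $s$ and action $\gamma$;
2. if $P(s,\gamma,t)>0$, then at $t$ the atom $\gamma$ has value $1$ and all other action atoms have value $0$.

A *scheduler* is a map $\sigma:S^+\to Act$. It induces a tree-shaped PKS $M^\sigma$ on the histories reachable from $s_0$. The edge from $h=s_0\cdots s_n$ to $ht$ has degree $P(s_n,\sigma(h),t)$. Each history inherits the labels of its last state.

Condition 2 lets a formula refer to the scheduler's choices. It can always be arranged by storing the last action in the state.

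**Definition 4 (Universal satisfiability).** A formula $\Lambda$ is *universally satisfiable over $V$* if some $V$-valued process $M$ has $M^\sigma\models\Lambda$ for all $\sigma$. It is *attainable over $V$* if every $V$-valued process $M$ has $M^\sigma\models\Lambda$ for some $\sigma$. The action set is part of the input. For PoCTL, labels are required to be two-valued.

A two-valued formula $\Lambda$ is universally satisfiable exactly when $\neg\Lambda$ is not attainable.

### 2.3 Why the scale matters

Call $\theta$ a *left limit* of $V$ if a strictly increasing sequence in $V$ converges to $\theta$. Call it a *right limit* if a strictly decreasing one does.

**Example 1.** Li's formula without a finitely-valued model [11, Example 1] uses a left limit. Its model has a chain of edges of degree $1$, with exits whose degrees increase to $1/2$. For right limits, consider
$$a\wedge AG(a\to EX\,a)\wedge\neg Po_{>0}(\square a).$$
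It requires an infinite $a$-path, and requires every such path from the initial state to have weight $0$. So it has no finitely-valued model. It holds on an $a$-chain with degrees $2^{-n}$ in which every state also has an edge of degree $1$ to a sink without $a$.

### 2.4 Schedulers as markings

Schedulers can simulate propositional quantifiers, as is familiar from strategy logics [10]. We need the following version.

Fix a finite set $Q$ of additional atoms, called *marks*. A *marking* of a tree-shaped PKS $T$ assigns a set of nodes to each $q\in Q$. Call $T$ a *robust model* of $\Lambda$ if it satisfies $\Lambda$ under every marking.

**Lemma 1 (Markings).** *From a two-valued formula $\Lambda$ of $\mathrm{PoCTL}_\Theta$ or $\mathrm{GPoCTL}_\Theta$, one can compute a two-valued formula $\Lambda^*$ of the same logic, over two actions, with the following property. For every scale $V$, the formula $\Lambda$ has a $V$-valued robust model if and only if $\Lambda^*$ is universally satisfiable over $V$. A finitely branching robust model yields a finitely branching process. The only bounds added are $>0$ and $\ge1$.*

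*Proof.* Use the actions $yes,no$ and fresh atoms $main$ and $b_q$ for $q\in Q$. In the generalized logic, read each fresh atom through the test $[\cdot]_{\ge1}$. Let $Frame$ state that:

- the root satisfies $main$;
- the fresh atoms are mutually exclusive at all reachable states;
- each reachable $main$ state satisfies $Po_{\ge1}(\bigcirc main)$ and every $EX\,b_q$.

Obtain $\Lambda'$ from $\Lambda$ by conjoining $main$ to every argument of a temporal operator, and then replacing each mark $q$ by $EX(b_q\wedge EX\,yes)$. Put $\Lambda^*=Frame\wedge\Lambda'$.

If $M^\sigma\models Frame$, the histories consisting only of $main$ states form a tree-shaped PKS $T^\sigma$. The replacement formulae define a marking of it. By induction on formulae, using (1), $\Lambda'$ has the same value in $M^\sigma$ as $\Lambda$ has in this marked tree.

Let $T$ be a robust model. Label its nodes $main$ and give both actions the edges of $T$. From each node add, for each $q$, an edge of degree $1$ to a state labelled $b_q$, which leads to a sink. Duplicate states to record the last action. In this process every $T^\sigma$ is a copy of $T$, so every scheduler satisfies $\Lambda^*$.

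Conversely, suppose that all schedulers of $M$ satisfy $\Lambda^*$. Let $T=T^{\sigma_0}$, where $\sigma_0$ always plays $no$. Given a marking of $T$, let $\sigma$ play $yes$ exactly at the $b_q$-children of nodes marked $q$, for $q\in Q$. Then $T^\sigma=T$, with the given marking. Hence $T$ is a robust model. ∎

## 3 Satisfiability of PoCTL under all schedulers

### 3.1 Scales without left limits at the thresholds

In this subsection, no threshold is a left limit of $V$.

The *cells* of $\Theta$ are its singletons and the open intervals between consecutive thresholds. For a threshold $\theta<1$, let $I_\theta$ be the open cell with lower endpoint $\theta$.

**Definition 5 (Abstract process).** An *abstract process* is a countable tree with two-valued node labels, subject to the following conditions.

1. Each edge carries an action, recorded at its target, and a cell other than $\{0\}$ that meets $V$.
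2. For every action, each node has an outgoing edge with that action and the cell $\{1\}$.
3. An edge with cell $I_\theta$ may be *flagged*, but only if $\theta$ is a right limit of $V$. No other edges are flagged.

An infinite path *meets $\ge\theta$* if all its cells lie in $[\theta,1]$. It *meets $>\theta$* if all its cells lie in $(\theta,1]$ and it has only finitely many flagged edges with cell $I_\theta$.

A scheduler labels the nodes by actions. Under a scheduler, $Po_{\sim\theta}(\varphi)$ holds at a node if some path from it follows the scheduler, meets $\sim\theta$ and satisfies $\varphi$. The exception is $Po_{\ge0}(\varphi)$, which is always true.

**Lemma 2 (Abstraction).** *A $\mathrm{PoCTL}_\Theta$ formula is universally satisfiable over $V$ if and only if some abstract process satisfies it under all schedulers.*

*Proof.* Let $\theta>0$. Some interval $(\theta-\delta,\theta)$ is disjoint from $V$, so a path of weight greater than $\theta-\delta$ has weight at least $\theta$. Thus, in a $V$-valued structure, $Po_{\ge\theta}(\varphi)$ holds exactly when some $\varphi$-path has weight at least $\theta$. The corresponding statement for strict bounds holds for any supremum. Since $1\in\Theta$, the normal condition is attained as well.

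It therefore suffices to convert processes in both directions so that an infinite path has weight $\sim\theta$ exactly when it meets $\sim\theta$.

Given a $V$-valued process, unfold it into a tree and replace degrees by their cells. For each threshold $\theta$ that is a right limit, assign flags from the root downwards. Flag an edge with cell $I_\theta$ if its degree is below $\theta+1/(k+1)$, where $k$ is the number of flagged $I_\theta$-edges above it. A path whose degrees all exceed $\theta$ then has infimum $\theta$ exactly when it contains infinitely many such flags. If $\theta$ is not a right limit, the infimum of such a path exceeds $\theta$.

Conversely, take an abstract process. Fix one element of $V$ in each cell that meets $V$, and use it for the unflagged edges of that cell. Give a flagged $I_\theta$-edge at depth $n\ge1$ a degree in $V\cap I_\theta$ below $\theta+1/n$. The required equivalence again holds. ∎

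**Proposition 1 (Decision procedure).** *If no threshold is a left limit of $V$, then universal satisfiability of $\mathrm{PoCTL}_\Theta$ over $V$ is in 2EXPTIME.*

*Proof.* Definition 5 uses only finitely many facts about $V$, which are built into the algorithm. Encode abstract processes as labelled binary trees by the first-child, next-sibling encoding, padded with dummy nodes. An alternating parity tree automaton with polynomially many states recognizes the encodings.

Another such automaton evaluates $\Lambda$ on an encoding that is also labelled by a scheduler. To follow an edge, it remembers the scheduled action, moves along the list of children, and selects a child with that action and a permitted cell.

For next and until, flags can be ignored, since a finite witness can be continued along edges with cell $\{1\}$. All states of these searches have priority $1$. For $Po_{\sim\theta}(\square\Phi)$, moving along siblings has priority $1$ and selecting an edge has priority $2$. If the bound is strict, selecting a flagged $I_\theta$-edge has priority $3$ instead. The largest priority seen infinitely often must be even. Arguments are checked by universal branching, and negation is handled by dualization.

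We use the simulation theorem [15]: an alternating parity tree automaton has an equivalent nondeterministic one with exponentially many states and polynomially many priorities, and its emptiness is decidable in exponential time.

Apply the theorem to the automaton for $\neg\Lambda$, project away the scheduler, and dualize. Then intersect with the automaton for encodings. The result is an alternating automaton of exponential size. It accepts exactly the encodings of abstract processes in which no scheduler violates $\Lambda$. By Lemma 2, testing its emptiness decides the problem in doubly exponential time. ∎

### 3.2 Lossy channels and their formula

In Sections 3.2–3.4, fix a threshold $\theta$ that is a left limit of $V$.

A *channel system* $C$ has finitely many control states, an initial state $z_0$, a distinguished state $z_f$, finitely many channels and a finite alphabet $\Gamma$. Its transitions are labelled $c!a$ (send $a$ on channel $c$), $c?a$ (receive $a$ from $c$), or $nop$.

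An infinite sequence of consecutive transitions from $z_0$ is *recurrent* if it visits $z_f$ infinitely often. It is *feasible* if, for each channel $c$, there is a strictly increasing map that takes every step $c?a$ to an earlier step $c!a$. The unmatched messages are regarded as lost. Abdulla and Jonsson [1] proved that it is undecidable whether a given $C$ has a feasible recurrent sequence.

We construct a formula $\Lambda_C$ that has a robust model exactly when $C$ has *no* such sequence.

A *message* is a pair $m\in\Gamma\times\{0,1\}$. The extra bit will distinguish consecutive messages. Each node has one of the following *kinds*, which are atoms:
$$idle,\qquad send(c,m),\qquad read(c,m),\qquad read(c,\bot),\qquad peek(c).$$
Let $got_c=\bigvee_m read(c,m)$ and $read_c=got_c\vee read(c,\bot)$.

**Basic requirements.** The formula $Base$ states that at every node, for all $c$ and $m$:

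- (B1) exactly one kind holds;
- (B2) $Po_{\ge\theta}(\bigcirc idle)$ and $idle\to Po_{\ge\theta}(idle\sqcup send(c,m))$;
- (B3) $Po_{\ge\theta}(\bigcirc read_c)$ and $\neg Po_{>0}(\square\,got_c)$;
- (B4) $\neg Po_{\ge\theta}(\bigcirc peek(c))$.

Put $\rho_c(x)=\|Po(\bigcirc peek(c))\|(x)$. By (B4), $\rho_c(x)<\theta$. In the intended model, this number measures how far channel $c$ has been read.

**Skipped messages.** Let $p$ be a mark, and fix $c$ and $m$. Let $R$ be the set of finite paths $x_0\cdots x_n$ for which there are $1\le k<n$ and $0\le j<n$ such that:

- (R1) $x_1,\dots,x_{k-1}$ are idle and $x_k$ has kind $send(c,m)$;
- (R2) $x_j$ is marked $p$;
- (R3) no $x_l$ with $l>\max(j,k)$ has kind $read(c,m)$;
- (R4) $x_n$ has kind $peek(c)$ or $read(c,\bot)$.

Let $R'$ be the set of finite paths that end with a node marked $p$ followed by a node of kind $peek(c)$. Write $R(y)$ and $R'(y)$ for the suprema of the weights of these paths from $y$, with $\sup\varnothing=0$.

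Both sets are regular conditions on kinds and $p$. One complete deterministic finite automaton therefore recognizes both, with accepting sets $F$ and $F'$. Introduce a mark for each of its states.

Let $Track$ say that the current node and all its descendants carry exactly the states of the run that starts by reading the current node. This is an initial condition together with a condition on parents and children, so it is expressible. Identifying $F$ and $F'$ with disjunctions of marks, define
$$Skip_{c,m}=idle\wedge Track\wedge Po_{\ge\theta}(\lozenge F)\wedge\neg Po_{\ge\theta}(\lozenge F').$$
Fix $p$ and an idle node $y$. By (1), the automaton marks can be chosen to satisfy $Skip_{c,m}$ at $y$ exactly when
$$R'(y)<\theta\le R(y).\tag{2}$$

**Recurrent paths.** Let $K$ consist of the words obtained from recurrent transition sequences of $C$, feasible or not, by the following replacements:

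- $c!a$ becomes any number of $idle$ letters followed by some $send(c,(a,b))$;
- $c?a$ becomes any number of reads on $c$ followed by some $read(c,(a,b))$;
- $nop$ becomes $idle$.

Take a Büchi automaton for $K$ and use its states as further marks. Let $on$ be their disjunction, and $acc$ the disjunction of the accepting ones. The formula $Run$ says that:

- the root carries the initial state, and no node carries two of these marks;
- whenever a node and a child both satisfy $on$, their states form a transition on the kind of the child;
- $AG(on\to EX\,E(on\sqcup acc))$.

Some marking satisfies $Run$ exactly when some infinite path from the root spells a word of $K$, the root itself not being read. Indeed, an accepting run can be marked along such a path. Conversely, the last clause lets us prolong a marked path to an accepting mark again and again.

Finally, put
$$\Lambda_C=Base\wedge\bigwedge_{c,m}AG\,\neg Skip_{c,m}\wedge\neg Run.$$

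### 3.3 The time-stamp model

**Proposition 2.** *If $C$ has no feasible recurrent sequence, then $\Lambda_C$ has a finitely branching $V$-valued robust model.*

*Proof.* Choose $0<v_0<v_1<\cdots$ in $V$ with limit $\theta$. Each node of the model stores, for each channel, a queue of messages with integer stamps. The root is idle and its queues are empty. A node of depth $n-1$ has the following children:

- one idle child, with degree $1$;
- for each $c$ and $m$, a child $send(c,m)$ with degree $v_n$, at which $m$ is appended to queue $c$ with stamp $n$;
- for each $c$, one child with degree $1$ at which the first entry of queue $c$ is removed. Its kind is $read(c,m)$ if that entry holds $m$, and $read(c,\bot)$ if the queue was empty;
- for each $c$, a child $peek(c)$ with degree $v_i$. Here $i$ is the stamp last removed from queue $c$, or $0$ if nothing has been removed.

The queues change in no other way. Conditions (B1), (B3) and (B4) are immediate. Condition (B2) holds because idling before a send brings its degree arbitrarily close to $\theta$.

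A path that spells a word of $K$ gives a feasible recurrent sequence: match each receive with the send whose entry is removed by the last read of its block. Hence $Run$ fails under every marking.

It remains to exclude (2). Suppose that it holds at $y$. Choose $N$ greater than the depth of $y$ with $v_N>R'(y)$. Take a path $y=x_0\cdots x_n$ in $R$ of weight greater than $v_N$, with indices $j$ and $k$.

Let $e$ be the entry created at $x_k$. Its stamp exceeds $N$. By (R1), all earlier entries have stamps less than $N$.

The path $x_0\cdots x_j$, followed by its $peek(c)$ child, belongs to $R'$. Its weight is therefore less than $v_N$, and only the last edge can be responsible. So the last stamp removed at $x_j$ is less than $N$. Since stamps leave a queue in increasing order, $e$ has not been removed by $x_j$.

By (R3), $e$ is still in the queue at $x_{n-1}$. Hence $x_n$ does not have kind $read(c,\bot)$. If it has kind $peek(c)$, its degree is $v_i$ for some $i<N$, contrary to the choice of the path. This contradicts (R4). ∎

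### 3.4 From arbitrary models to ordered delivery

Now let $T$ be any robust model of $\Lambda_C$, with arbitrary degrees in $[0,1]$.

**Lemma 3 (Delivery bound).** *Let $y$ be idle, let $c,m$ be given, and let $0\le r<\theta$. There is $s\in[r,\theta)$ with the following property. Suppose that*

1. *$y=x_0\cdots x_n$ is a path of weight greater than $s$ that satisfies* (R1) *for some $k\le n$;*
2. *$\rho_c(x_j)\le r$ for some $j<n$;*
3. *no $x_l$ with $\max(j,k)<l\le n$ has kind $read(c,m)$.*

*Then $\rho_c(x_n)\le s$, and $x_n$ does not have kind $read(c,\bot)$.*

*Proof.* Mark with $p$ exactly the nodes $x$ with $\rho_c(x)\le r$. Then $R'(y)\le r<\theta$. Robustness excludes (2), so $R(y)<\theta$. Put $s=\max\{r,R(y)\}$.

If $x_n$ had kind $read(c,\bot)$, the given path would belong to $R$. If $\rho_c(x_n)>s$, it could be extended to a path in $R$ by a $peek(c)$ edge of degree greater than $s$. Either case gives $R(y)>s$, a contradiction. ∎

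The model may deliver messages that were never sent. This does no harm, because a lossy receiver can discard them. What matters is that the messages we send are all delivered, in order.

**Proposition 3.** *If $\Lambda_C$ has a robust model, then $C$ has no feasible recurrent sequence.*

*Proof.* Suppose that $C$ has one, and fix its matching maps. We construct a path $x_0x_1\cdots$ from the root of $T$ that spells a word of $K$. This contradicts the conjunct $\neg Run$.

We maintain a nondecreasing *current bound* less than $\theta$, initially $\theta/2$. Every new edge will have degree greater than the current bound.

*Simulating $nop$.* Move to an idle child, using (B2).

*Simulating a send.* Suppose that this is the $i$th send on $c$, with letter $a_i$. Put $m_i=(a_i,i\bmod2)$. Move to an idle child $y_i$. Let $r_i$ be the maximum of $\rho_c(y_i)$ and the current bound. Apply Lemma 3 to $y_i,c,m_i,r_i$, and make the resulting $s_i$ the current bound. By (B2), continue through idle nodes to a node $x_{k_i}$ of kind $send(c,m_i)$.

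Thus $s_{i-1}\le r_i\le s_i$, and every edge after $y_i$ has degree greater than $s_i$. This remains true when other channels are used.

For the channel $c$, put $l_0=0$. Let $l_i$ be the first position greater than $\max(l_{i-1},k_i)$ that has kind $read(c,m_i)$, if there is one. We say that $m_i$ is *delivered* at $l_i$.

*Claim.* On every initial part of the construction, if $k_i\le n$ and $m_i$ has not been delivered by position $n$, then $\rho_c(x_n)\le s_i$ and $x_n$ does not have kind $read(c,\bot)$.

We prove this by induction on $i$.

*Case 1: $i>1$ and $m_{i-1}$ has not been delivered by $n$.* Use the induction hypothesis and $s_{i-1}\le s_i$.

*Case 2: $l_{i-1}\le k_i$.* This includes $i=1$. No position in $(k_i,n]$ has kind $read(c,m_i)$. Apply Lemma 3 to the path from $y_i$, with $y_i$ itself as the node in condition 2.

*Case 3: $k_i<l_{i-1}\le n$.* Put $j=l_{i-1}-1$. At position $j$ the message $m_{i-1}$ has been sent but not delivered. The induction hypothesis gives $\rho_c(x_j)\le s_{i-1}\le r_i$. Position $j+1$ reads $m_{i-1}$, which differs from $m_i$ in its bit. No position in $(j+1,n]$ reads $m_i$ on $c$, since $m_i$ is undelivered. Lemma 3 applies with the node $x_j$.

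This proves the claim.

*Simulating a receive.* Suppose that the receive is matched with the $i$th send on $c$. Using (B3), append nodes satisfying $read_c$, and stop as soon as $m_i$ is delivered.

When this block begins, $m_i$ has been sent. It has not been delivered, because the last read on $c$, if any, delivered some $m_{i'}$ with $i'<i$, and delivery positions increase strictly.

If the block never ended, the claim would show that all its nodes satisfy $got_c$. They would form an infinite path of weight at least $\theta/2$, contrary to (B3). Hence the block is finite and ends with $read(c,m_i)$.

Every transition is thus simulated by a finite nonempty block of the form prescribed in the definition of $K$. ∎

### 3.5 The dichotomy

**Theorem 1 (Dichotomy for PoCTL).** *Let $V$ be a scale, and let $\Theta\subseteq[0,1]$ be a finite set of rationals containing $0$ and $1$.*

1. *If no member of $\Theta$ is a left limit of $V$, universal satisfiability of $\mathrm{PoCTL}_\Theta$ over $V$ is in 2EXPTIME.*
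2. *Otherwise it is undecidable. This holds with two actions, and also when only finitely branching processes are admitted.*

*Proof.* Part 1 is Proposition 1. For part 2, apply Lemma 1 to $\Lambda_C$. If $C$ has no feasible recurrent sequence, Proposition 2 gives a finitely branching $V$-valued process that satisfies $\Lambda_C^*$ under all schedulers. If $C$ has one, Proposition 3 shows that no process does so. Undecidability follows from [1]. ∎

**Corollary 1.** *Over all countable processes, universal satisfiability and attainability of PoCTL are undecidable, even for formulae whose only bounds are $>0$ and $\ge1$. With arbitrary rational thresholds, both problems are in 2EXPTIME over each of the following classes:*

1. *the finitely-valued processes;*
2. *the processes whose set of degrees contains no infinite strictly increasing sequence.*

*Proof.* For undecidability take $\theta=1$. For the upper bounds, take $\Theta$ from the input, add $0$ and $1$, and allow all nonzero cells in Definition 5. Forbid flags for class 1, and allow them in all open cells for class 2. The degrees of a process in either class have no left limit, so the abstraction of Lemma 2 applies. In the converse direction, choose the flagged degrees of each cell from one decreasing sequence. The resulting process belongs to the required class. ∎

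## 4 Satisfiability and axiomatization for GPoCTL

In this section, $\Theta$ is closed under $\theta\mapsto1-\theta$.

### 4.1 Decidable cases

**Proposition 4.** *If no threshold is a left or right limit of $V$, then universal satisfiability of $\mathrm{GPoCTL}_\Theta$ over $V$ is in 2EXPTIME.*

*Proof.* All formula values lie in the closure $W$ of $V\cup(1-V)$. By symmetry of $\Theta$, every threshold has a punctured neighbourhood disjoint from $W$. For nonempty $A\subseteq W$, it follows that $\sup A\sim\theta$ exactly when some element of $A$ is $\sim\theta$. Likewise, $\inf A\sim\theta$ exactly when all elements are.

The assertions "$\|\Phi\|\sim\theta$" can therefore be evaluated recursively from the cells of labels and degrees. Negation exchanges $\theta$ with $1-\theta$, and strict bounds with non-strict ones. Conjunctions and tests are immediate. The assertion for $Po(\varphi)$ says that some path has all degrees $\sim\theta$ and satisfies $\varphi$ with each argument replaced by its own assertion.

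There are polynomially many assertions. The automata of Proposition 1 now apply, without flags and with cells as node labels. ∎

Without inner tests, a non-strict lower bound can be decided even over the full scale.

**Proposition 5 (Test-free formulae).** *Let $\Phi$ be test-free and let $r\in(0,1]$ be rational. If $[\Phi]_{\ge r}$ is universally satisfiable over $[0,1]$, then it is so over $\{0,\frac12,1\}$. Hence this problem is in 2EXPTIME.*

*Proof.* Choose $c\in(0,r)$, with $c>\frac12$ if $r>\frac12$. There is a nondecreasing map $h:[0,1]\to\{0,\frac12,1\}$ such that $h(1-x)=1-h(x)$, $h(x)>c\iff x>c$, and $h=1$ near $1$. Apply $h$ to all degrees and labels of a model. The result is again a process.

Fix a scheduler and write $\|\cdot\|'$ for the new values. At every remaining history,
$$\|\Psi\|>c\ \Rightarrow\ \|\Psi\|'>c,\qquad\qquad\|\Psi\|<1-c\ \Rightarrow\ \|\Psi\|'<1-c.$$
We prove both by induction on $\Psi$. Negation exchanges them, and atoms and conjunctions are immediate.

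Consider $Po(\varphi)$. A path witnessing a value greater than $c$ remains a witness, because the new values form a finite set. For the second implication, a new value of at least $1-c$ is attained by a path. Its original degrees, and by induction the relevant original argument values, are at least $1-c$.

Finally, every element of $\{0,\frac12,1\}$ greater than $c$ is at least $r$. Over this scale the bound $r$ can be replaced by $\frac12$ or $1$, and Proposition 4 applies. ∎

### 4.2 Encoding exact counters

Suppose now that some threshold is a limit of $V$. We use three fuzzy literals $t,w_1,w_2$. If the threshold is a left limit, call it $\theta$ and let the literals be atoms. If it is a right limit, call it $1-\theta$ and let them be negated atoms. In both cases $\theta\in\Theta$, and the literals can take values $0=v_0<v_1<\cdots$ converging to $\theta$.

It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine has an infinite computation from zero counters that visits a given state infinitely often [2]. Call such a computation *recurrent*.

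We may assume that each instruction changes both counters by $\pm1$, possibly after requiring some of them to be zero, and that counters cannot become negative. To arrange this, represent $k$ by $2k$ and split each step into two. An unchanged counter then uses $+1,-1$, and a test for being nonzero uses $-1,+1$.

Fix such a machine $N$ and a mark $p$. Instructions are used as node labels, read through tests $[\cdot]_{\ge1}$. The basic requirements are:

- (G1) $AG(EX\,p\to Po_{\ge1}(\bigcirc p))$.
- (G2) At every node, $t,w_1,w_2<\theta$ and $[Po(\bigcirc t)]_{\ge\theta}$ holds.
- (G3) Nodes of depth at most $2$ carry no instruction, and every deeper node carries exactly one. Along each path these follow the control graph from the initial state.
- (G4) At depth $2$, $w_1=w_2=0$. If the instruction of a node requires counter $j$ to be zero, then $w_j=0$ at its parent.
- (G5) $AG\,\neg Po_{>0}(\square\neg rec)$, where $rec$ says that the instruction enters the distinguished state.

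In a robust model, (G1) forces every edge to have degree $1$, as one sees by marking a single node.

Let $\tau=(j,d)\in\{1,2\}\times\{+1,-1\}$. A *link of type $\tau$* is an edge entering a node whose instruction changes counter $j$ by $d$. For $d=+1$, let $\alpha$ and $\beta$ be the values of $w_j$ at the parent and at the child, respectively. For $d=-1$, exchange them. Thus $\alpha$ represents the smaller counter value and $\beta$ the larger.

A link is *marked* if its child satisfies $p$. It lies *below* $y$ if it starts at $y$ or at a descendant of $y$.

Let $p_\tau$ say that the current node is the child of a marked link of type $\tau$. When all degrees are $1$, the formulae
$$Po(\lozenge(\Phi\wedge Po(\bigcirc p_\tau)))\qquad\text{and}\qquad Po(\lozenge Po(\bigcirc(p_\tau\wedge\Phi)))$$
give the supremum of $\Phi$ over the parents, respectively the children, of the marked $\tau$-links below the current node. Negating both $\Phi$ and the result gives the infimum. For each $\tau$ we thus have formulae $\mathrm{Sup}_\alpha$, $\mathrm{Sup}_\beta$ and $\mathrm{Inf}_\alpha$. Taking $\Phi=true$ gives a formula $Some$, which states that such a link exists. Define
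$$\begin{aligned}
Often(\Phi)&=[Po(\bigcirc(t\wedge\Phi))]_{\ge\theta},\\
Jump_\tau&=\neg[\mathrm{Sup}_\alpha]_{\ge\theta}\wedge Often([\mathrm{Sup}_\beta]_{\ge\theta}),\\
Low_\tau&=\neg[\mathrm{Sup}_\beta]_{\ge\theta}\wedge Often(Some),\\
Lag_\tau&=Often(Low_\tau\wedge \mathrm{Inf}_\alpha).
\end{aligned}$$
Let $\Lambda_N$ be the conjunction of (G1)–(G5) with
$$\neg Low_\tau\wedge AG\,\neg Jump_\tau\wedge AG\,\neg Lag_\tau$$
for all four types $\tau$.

**Proposition 6.** *If $N$ has a recurrent computation, then $\Lambda_N$ has a $V$-valued robust model.*

*Proof.* The nodes of depth $m$ are the integer sequences $0=c_0<c_1<\dots<c_m$. A child appends one integer, and all edges have degree $1$. Put $t=v_{c_m}$.

Starting at depth $2$, every path follows the fixed recurrent computation. At depth $n+2$ put $w_j=v_{c_k}$, where $k\le n$ is the value of counter $j$ after $n$ steps. At depths $0$ and $1$ put $w_j=0$. Conditions (G1)–(G5) hold. Every link has $\alpha=v_{c_k}$ and $\beta=v_{c_{k+1}}$ for some $k\ge0$.

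Fix a marking and a node $y$ of depth $m$.

Suppose that $Jump_\tau$ holds at $y$. Then some child $y'$ has $t(y')>\mathrm{Sup}_\alpha(y)$ and $\mathrm{Sup}_\beta(y')\ge\theta$. Every marked $\tau$-link below $y'$ has $v_{c_k}<t(y')=v_{c_{m+1}}$, so $k\le m$ and $\beta\le t(y')$. Thus $\mathrm{Sup}_\beta(y')\le t(y')<\theta$, a contradiction.

Suppose that $Low_\tau$ holds at $y$. Then some marked $\tau$-link lies below a child $y'$ with $t(y')>\mathrm{Sup}_\beta(y)$. For this link, $k+1\le m$. Hence $y$ is not the root, and $\mathrm{Inf}_\alpha(y)\le v_{c_{m-1}}$, which is the value of $t$ at the parent of $y$.

It follows that $Low_\tau\wedge\mathrm{Inf}_\alpha$ has value at most $t(x)<\theta$ at every child of a node $x$. So $Lag_\tau$ fails everywhere. ∎

For the converse, fix any robust model of $\Lambda_N$. Call a node $y$ *$r$-clean* if for every $r'<\theta$ there is $s<\theta$ such that no link with $\alpha>r$ and $\beta\le r'$ lies below a child $y'$ of $y$ with $t(y')>s$. This property is preserved when $r$ increases.

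**Lemma 4 (Uniform bounds).**

1. *For every node $y$ and $r<\theta$, there is $s<\theta$ such that every child $y'$ with $t(y')>s$ satisfies*
$$\sup\{\beta(e): e\text{ is a link below }y',\ \alpha(e)\le r\}<\theta.$$
2. *The root is $(-1)$-clean.*
3. *For every node $y$ and all sufficiently large $r<\theta$, each child $y'$ with $t(y')>r$ is $r$-clean.*

*Proof.* There are only four types, so it suffices to treat one type at a time.

For part 1, mark all links with $\alpha\le r$. The first conjunct of $Jump_\tau$ then holds at $y$, so the second fails. This is the assertion.

Suppose that a node $x$ is not $r$-clean, and let $r'$ witness this. Below $x$, mark exactly the links with $\alpha>r$ and $\beta\le r'$. Then $Low_\tau$ holds at $x$ and $\mathrm{Inf}_\alpha(x)\ge r$. Since $Low_\tau$ fails at the root under every marking, part 2 follows.

If part 3 fails, there are numbers $r_n$ increasing to $\theta$ and children $y_n$ with $t(y_n)>r_n$ that are not $r_n$-clean. Since $t<\theta$ at each node, we may pass to a subsequence of distinct children. Their subtrees are disjoint, so the markings just described can be combined. The formula $t\wedge Low_\tau\wedge\mathrm{Inf}_\alpha$ then has value at least $r_n$ at $y_n$. Hence $Lag_\tau$ holds at $y$, contrary to robustness. ∎

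**Proposition 7.** *If $\Lambda_N$ has a robust model, then $N$ has a recurrent computation.*

*Proof.* We construct a path $y_0y_1\cdots$ from the root and numbers
$$-1=r_{-1}<0\le r_0\le r_1\le\cdots,\qquad r_m<\theta.$$
The invariant is that $y_m$ is $r_{m-1}$-clean and that
$$b_m=\sup\{\beta(e):e\text{ is a link below }y_m,\ \alpha(e)\le r_{m-1}\}<\theta.$$
It holds for $m=0$ by Lemma 4(2), the set being empty.

Choose $r_m<\theta$ at least $\max\{0,r_{m-1},b_m\}$, and large enough for Lemma 4(3) at $y_m$. By (G2), choose a child $y_{m+1}$ whose $t$-value exceeds:

- $r_m$;
- the bound $s$ of Lemma 4(1) for $y_m$ and $r_m$;
- the bound $s$ given by the cleanness of $y_m$ for $r'=r_m$.

The first two requirements preserve the invariant. The third, together with $r_m\ge b_m$, gives
$$\alpha(e)\le r_{m-1}\iff\beta(e)\le r_m\qquad\text{for every link }e\text{ below }y_{m+1}.\tag{3}$$

Say that a number has *level* $k$ if it lies in $(r_{k-1},r_k]$. These intervals are disjoint, and $0$ has level $0$.

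We show by induction on $n$ that the first $n$ instructions on the path can be executed by $N$, and that the level of $w_j(y_{n+2})$ is the resulting value of counter $j$. For $n=0$, this is (G4).

Let counter $j$ have value $k\le n$ after $n$ steps. If the next instruction requires it to be zero, then $w_j(y_{n+2})=0$ by (G4), so $k=0$. The edge from $y_{n+2}$ to $y_{n+3}$ satisfies (3) for all $m\le n+1$.

For an increment, $\alpha$ has level $k$. Applying (3) with $m=k$ and $m=k+1$ shows that $\beta$ has level $k+1$.

For a decrement, $\beta$ has level $k$. The case $m=0$ of (3) gives $\beta>r_0$, so $k\ge1$. Applying (3) with $m=k-1$ and $m=k$ shows that $\alpha$ has level $k-1$.

The path therefore describes an infinite computation of $N$. All its edges have degree $1$, so by (G5) the computation is recurrent. ∎

### 4.3 The dichotomy and non-axiomatizability

**Theorem 2 (Dichotomy for GPoCTL with tests).** *Let $V$ be a scale, and let $\Theta\subseteq[0,1]$ be a finite set of rationals that contains $0$ and $1$ and is closed under $\theta\mapsto1-\theta$.*

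1. *If no member of $\Theta$ is a left or right limit of $V$, universal satisfiability of $\mathrm{GPoCTL}_\Theta$ over $V$ is in 2EXPTIME.*
2. *Otherwise it is $\Sigma^1_1$-hard, already with two actions.*

*Proof.* Part 1 is Proposition 4. By Lemma 1 and Propositions 6 and 7, $\Lambda_N^*$ is universally satisfiable over $V$ exactly when $N$ has a recurrent computation. Part 2 follows from [2]. ∎

**Corollary 2 (No recursive axiomatization).** *Under the hypotheses of Theorem 2(2), no proof system with a recursively enumerable set of theorems is sound and weakly complete for attainability of $\mathrm{GPoCTL}_\Theta$ over $V$. This applies in particular to $V=[0,1]$ and $\Theta=\{0,1\}$.*

*Proof.* The formula $\neg\Lambda_N^*$ is attainable exactly when $N$ has no recurrent computation. The set of attainable formulae is therefore $\Pi^1_1$-hard, and so it is not recursively enumerable. ∎

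**Example 2.** Take $\Theta=\{0,1\}$. Over the scale $\{0\}\cup\{2^{-n}:n\ge0\}$, universal satisfiability is decidable for PoCTL and $\Sigma^1_1$-hard for GPoCTL with tests. Over the reflected scale $\{1\}\cup\{1-2^{-n}:n\ge0\}$, it is undecidable for both.

## 5 Conclusion

We have determined when satisfiability under all deterministic history-dependent schedulers is decidable for normalized possibilistic decision processes with recorded actions. For PoCTL, the sole obstruction is a threshold that the scale approaches from below. For GPoCTL with tests and a symmetric threshold set, an approach from either side gives $\Sigma^1_1$-hardness and excludes a recursive axiomatization of attainability. Test-free GPoCTL with one non-strict lower bound remains decidable over $[0,1]$.

Several questions are left open. We have not determined the exact degree of undecidability in Theorem 1. In particular, its reduction does not exclude a recursive axiomatization of attainability for PoCTL itself. We have also not treated restricted classes of schedulers, such as the finite-memory schedulers of [3], or the fuzzy temporal operators mentioned in [11].
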